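# The Statistical Price of Euclidean Network Trajectories: Resolution, Cross-Fitting, and the Limits of Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic network is often summarized by measuring distances between its snapshots and drawing time as a Euclidean trajectory. The operator norm distance can be estimated at the detection limit but is not Euclidean. Trace variation is Euclidean but cannot be estimated without restricting the latent dimension. We determine what the Euclidean requirement itself costs, by optimizing over all distances and all estimators. With $n$ nodes and degree scale $D$, the smallest uniformly detectable relative change is $D^{-1/2}$. When latent positions are sampled from a population, an exactly Euclidean geometry attains this limit for arbitrary kernels. When the target is the network on the given nodes, the best Euclidean resolution is $D^{-1/2}+n^{-1/4}$, so a price appears at degree $\sqrt n$. For dense networks of rank $d$ on given nodes, the price is a factor $d^{1/4}$, compared with $d^{1/2}$ for trace variation. Without a rank bound, every second-moment geometry that is linear in the network misses changes of constant size, and the best separate embedding of each snapshot has resolution $D^{-1/4}$. All these rates are sharp up to absolute constants and are attained in polynomial time.

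## 1 Introduction

A trajectory of a dynamic network is useful only if its underlying distance meets three requirements. It should be Euclidean, so that it can be drawn without distortion and decomposed orthogonally. It should be estimable from one graph per time point. It should also be large whenever the network has changed detectably. This paper asks whether one distance can meet all three.

Euclidean mirrors [2] use maximum directional variation, which is based on an operator norm. Ezoe and Hisano [1] show by example that this distance need not be Euclidean. Their Multiscale Euclidean Network Trajectories (MENT) replace it by the trace of a second-moment operator. The resulting distance is Euclidean and splits exactly over modes and nodes. They prove its recovery for dense networks with a fixed latent dimension, a shared anchor, and $O((\log n)^{1/3})$ snapshots. This leaves open whether passing to a Euclidean distance loses statistical sensitivity, and whether the trace is the best choice.

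The literature on two-sample testing suggests a conflict. Let edge probabilities be at most $\rho$, and put $D=n\rho$. Ghoshdastidar et al. [3] show that, from one graph per model, the separation rate in operator norm is $\sqrt D$, while no nontrivial separation in Frobenius norm is testable. Jin et al. [4] obtain optimal tests for mixed-membership models from signed four-cycles, and Dan [5] studies entrywise norms with repeated graphs. These works fix a distance in advance. We are not aware of earlier results that optimize over Euclidean distances.

We define the *resolution* of a distance as the largest change that it places within ten noise levels of no change, and we compute the best possible resolution. At the population level, which is the target in [1], Euclidean geometry costs only a constant factor, even for kernels of infinite rank. Conditionally on the nodes, the same holds up to degree $\sqrt n$ and fails beyond it. In both settings, an optimal geometry must be nonlinear in the network, and it cannot be estimated by embedding the snapshots separately.

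Our estimators take the inner product of two conditionally independent views of the denoised change. Such inner products are standard when replicates are available [3, 7]. Here there is a single graph, and the main work is to control the effect of splitting it. We draw on spectral thresholding [6], edge splitting [8], tensorization of maximal correlation [9], the Mazur map [10], and an exchangeability argument for ridge regression [11]. The lower bounds use a Poincaré inequality, as in the theory of metric embeddings [12]. We derive it from Fisher information and combine it with the observation in [3] that a random graph cannot be told from a deterministic one.

We make three contributions. First, we find the optimal resolution of Euclidean geometry, including the transition at degree $\sqrt n$ and the factor $d^{1/4}$ for dense networks. Second, we prove sharp limits for all linear geometries and all snapshot-wise embeddings. Third, we construct optimal geometries that retain mode and node decompositions, and recover their trajectories with no bound on the rank or the number of snapshots.

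## 2 Resolution of a Temporal Geometry

### 2.1 Setup and targets

We observe undirected graphs $A(1),\dots,A(T)$ on $n$ common nodes. Fix $0<\rho\le1$ and let $D=n\rho$. For matrices and integral operators, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_4$ denote the operator, Hilbert–Schmidt and Schatten-4 norms.

**Conditional target.** For $2\le d\le n$, let $\mathcal P_d$ be the set of symmetric $n\times n$ matrices with entries in $[0,\rho]$ and rank at most $d$. We assume
$$A_{ij}(t)\sim\mathrm{Bernoulli}(P_{ij}(t))\quad(i<j),\qquad P(t)\in\mathcal P_d .$$
The time series of different node pairs are independent. Dependence over time within a pair is arbitrary. The choice $d=n$ imposes no rank condition.

**Population target.** Nodes have independent uniform labels $\omega_i\in[0,1]$, and $P_{ij}(t)=\rho W_t(\omega_i,\omega_j)$ for symmetric measurable kernels $W_t:[0,1]^2\to[0,1]$. Given the labels, edges are generated as above. The law of the time series of a pair is a symmetric measurable function of its two labels. The target is now $W_t$.

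The model of [1] is a finite-rank case with $\rho=1$. Under its anchor normalization, trace variation equals $\|W_t-W_s\|_F$, and maximum directional variation without Procrustes alignment equals $\|W_t-W_s\|$.

For two time points we write $A,B$ for the graphs, $P,Q$ for the probability matrices, and $W,W'$ for the kernels.

### 2.2 Noise level and resolution

**Definition 2.1.** A *procedure* consists of a pseudometric $g$ on $\mathcal P_d$ and a possibly randomized estimator $\hat g(A,B)$. Its *noise level* and *resolution* are
$$\eta=\sup\big(\mathbb E|\hat g(A,B)-g(P,Q)|^2\big)^{1/2},\qquad 
\varepsilon=\sup\Big\{\frac{\|P-Q\|}{D}: g(P,Q)\le10\eta\Big\},$$
where the first supremum runs over all laws in the model. For the population target, $g$ is a pseudometric on kernels, and $\|W-W'\|$ replaces $\|P-Q\|/D$.

Always $\varepsilon\le1$, and rescaling a procedure leaves $\varepsilon$ unchanged. Replacing 10 by a larger constant affects only the constants below. Procedures may depend on $n,\rho,d$. We distinguish three classes.

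- A procedure is **Euclidean** if $g(P,Q)=\|\Phi(P)-\Phi(Q)\|$ for some map $\Phi$ into a Hilbert space. Equivalently, classical multidimensional scaling reproduces every finite distance matrix of $g$ exactly [13].
- It is **linear** if $\Phi$ can be taken linear. This includes trace variation and all its fixed reweightings and projections.
- It is an **embedding** procedure if $\hat g(A,B)=\|\Psi(A)-\Psi(B)\|$ for some map $\Psi$ from graphs into a Hilbert space. This includes spectral features, graph kernels and neural encoders. Here $g$ is unrestricted.

### 2.3 The price of Euclidean geometry

Throughout, $n$ exceeds a sufficiently large absolute constant and $D\ge\log n$, unless stated otherwise.

**Theorem 2.2 (Optimal resolution).** *Up to absolute constant factors, the infimum of the resolution over each class is as follows.*

| Class | Population, any kernel | Conditional, any rank | Conditional, $\rho=1$, rank $\le d$ |
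|---|---|---|---|
| Unrestricted | $D^{-1/2}$ | $D^{-1/2}$ | $n^{-1/2}$ |
| **Euclidean** | $D^{-1/2}$ | $D^{-1/2}+n^{-1/4}$ | $d^{1/4}n^{-1/2}$ |
| Embedding | $D^{-1/4}$ | $D^{-1/4}$ | $\min\{d^{1/2}n^{-1/2},\,n^{-1/4}\}$ |
| Linear | $1$ | $1$ | $d^{1/2}n^{-1/2}$ |

The first row is essentially the testing rate of [3] and serves as the benchmark. The last row extends their impossibility result for the Frobenius norm to every linear geometry and every rank. The two middle rows are the main results.

For example, suppose we wish to resolve all changes of relative size $\varepsilon$ in the population model. An optimal Euclidean geometry needs degree of order $\varepsilon^{-2}$, as does the best test. The best embedding needs degree of order $\varepsilon^{-4}$. For small $\varepsilon$, no degree suffices for a linear geometry.

The lower bounds hold at every density and rank.

**Theorem 2.3 (Lower bounds).** *On $\mathcal P_d$, every procedure has $\varepsilon\ge cD^{-1/2}$. Moreover,*

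1. *every Euclidean procedure has $\varepsilon\ge c\,d^{1/4}n^{-1/2}$;*
2. *every embedding procedure has $\varepsilon\ge c\min\{(d/D)^{1/2},D^{-1/4}\}$;*
3. *every linear procedure has $\varepsilon\ge c\,(d/n)^{1/2}$.*

*For the population target, unrestricted, embedding and linear procedures have $\varepsilon\ge cD^{-1/2}$, $cD^{-1/4}$ and $c$, respectively. These bounds hold even if snapshots are conditionally independent.*

To see where the exponent in (1) comes from, take $\rho=1$ and $k$ groups of $k$ nodes. Rounding the probabilities at random to $0$ or $1$ is undetectable. It moves each other node's affinity to each group by about $k^{-1/2}$. In a Hilbert space, independent displacements add in squares. Moving the affinities to one group by a constant therefore costs no more than this undetectable perturbation. Yet that change has operator norm $\sqrt{nk}$, and the construction needs rank only $2k^2$. Appendix B gives the proof.

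## 3 Estimation and Inference

### 3.1 Cross-fitted thresholding and trajectory estimation

Fix a smooth odd function $\chi$, supported in $[-2,2]$, with $\chi(x)=x$ on $[-1,1]$. For $\tau>0$ put
$$f(x)=x-\tau\chi(x/\tau).$$
Applied to a symmetric matrix, $f$ removes eigenvalues of modulus at most $\tau$ and keeps those of modulus at least $2\tau$.

Assign each node pair independently and uniformly to one of two folds, with indicator matrices $\Omega_1,\Omega_2$. Writing $\circ$ for the entrywise product, define
$$\Phi_\tau(P)=\mathbb E f(2\Omega_1\circ A),\qquad g_\tau(P,Q)=\|\Phi_\tau(P)-\Phi_\tau(Q)\|_F .$$
The expectation is over both the graph and the folds. The estimator is
$$U_a=f(2\Omega_a\circ A)-f(2\Omega_a\circ B),\qquad \hat g_\tau=\langle U_1,U_2\rangle_+^{1/2}.$$

**Theorem 3.1 (Geometry without a rank bound).** *Let $\tau_*=\sqrt D+Dn^{-1/4}$ and $K\sqrt D\le\tau\le D$, where $K$ is a large absolute constant. For all $P,Q\in\mathcal P_n$:*

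1. *$\|\Phi_\tau(P)-P\|\le C\tau$. Consequently $g_\tau(P,Q)^2\ge\sum_j(\sigma_j(P-Q)-C\tau)_+^2$, where $\sigma_j$ denotes the singular values.*
2. *If $P,Q\in\mathcal P_d$, then $\big|g_\tau(P,Q)-\|P-Q\|_F\big|\le C\tau\sqrt d$.*
3. *For every fixed orthogonal projection $\Pi$ on $\mathbb R^n$,*
$$\mathbb E\Big(\langle\Pi U_1,\Pi U_2\rangle_+^{1/2}-\|\Pi(\Phi_\tau(P)-\Phi_\tau(Q))\|_F\Big)^2\le C\tau_*^4/\tau^2 .$$

Thus $g_\tau$ counts every direction of change above the threshold, and it agrees with trace variation to first order for large changes between low-rank networks. Taking $\Pi=I$ and $\tau=K\tau_*$ gives the optimal resolution $\tau_*/D$.

The next corollary passes from distances to trajectories. For a $T\times T$ array, write $|x|_T^2=T^{-2}\sum_{t\ne s}x_{ts}^2$. For $\psi:\{1,\dots,T\}\to\mathbb R^q$, let $d_\psi$ be its distance array.

**Corollary 3.2 (Trajectories over any horizon).** *Let $\hat\psi$ minimize $|d_\psi-\hat g_\tau|_T$ in dimension $q$. For every $T$,*
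$$\big(\mathbb E|d_{\hat\psi}-g_\tau|_T^2\big)^{1/2}\le\min_\psi|d_\psi-g_\tau|_T+C\tau_*^2/\tau .$$
*The minimum is zero when $q\ge T-1$.*

### 3.2 Modes and node attribution

The operator
$$M_\tau(t,s)=\big(\Phi_\tau(P(t))-\Phi_\tau(P(s))\big)^2$$
plays the role of the second-moment operator in [1]. Its trace is $g_\tau^2$. Its diagonal entries are nonnegative node contributions that sum to this trace. In any orthonormal basis, such as the eigenbasis of $\sum_{t,s}M_\tau(t,s)$, its quadratic forms are squared Euclidean mode-wise distances with the same sum.

Theorem 3.1(3) estimates the contribution of any prespecified set of nodes or directions. Directions may also be chosen from the data: with probability at least $1-2n^{-20}$, the norm $\|U_1u\|$ is within $C\tau$ of $(u^\top M_\tau u)^{1/2}$ for all unit vectors $u$ simultaneously.

### 3.3 Bounded latent dimension

In a dense graph, the choice of folds perturbs the signal substantially. If the rank is bounded, we can reduce this effect by splitting only the residual from a pilot fit.

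**Theorem 3.3 (The factor $d^{1/4}$).** *Let $\tau=Kd^{1/4}\sqrt D$, and let $M$ indicate a uniformly random set of node pairs. The geometry*
$$g(P,Q)^2=\mathbb E_M\|f(2M\circ P)-f(2M\circ Q)\|_F^2$$
*is Euclidean and satisfies $g(P,Q)\ge\|P-Q\|-C\tau$. On $\mathcal P_d$ it has a polynomial-time estimator with noise level at most $C\tau$.*

Appendix C gives the estimator and proves the results of Sections 3.1–3.3.

### 3.4 Population geometry at the detection limit

In the population model we can split nodes instead of pairs. Let $m=\lfloor n/5\rfloor$ and $\lambda=LD$ with $L\ge1$. Put $S=m\rho W$, $S'=m\rho W'$ and $\Delta=S-S'$. Define
$$h(x)=\frac{x|x|}{\sqrt{x^2+\lambda}},\qquad g_\lambda(W,W')=\|h(S)-h(S')\|_F .$$
The function $h$ behaves like the identity on large eigenvalues and like a multiple of the Mazur map $x|x|$ on small ones.

Choose disjoint node sets $I,V,J_0,J_1,J_2$ of size $m$. For $j\in J_0\cup J_1\cup J_2$, let $y_j=(A_{vj})_{v\in V}$ and $b_j=(A_{ij}-B_{ij})_{i\in I}$. Set
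$$H=\Big(\sum_{j\in J_0}y_jy_j^\top+\lambda\Big)^{-1},\qquad 
\hat s=\sum_{j\in J_1}\sum_{j'\in J_2}(b_j^\top b_{j'})(y_j^\top Hy_{j'}).$$
This is a cross-fitted measure of how much of the change is explained by ridge regression on the first snapshot. Define $\hat s'$ by exchanging $A$ and $B$, and let $\hat g_\lambda=(\hat s+\hat s')_+^{1/2}$.

**Theorem 3.4 (Arbitrary kernels).** *Let $n\ge5$ and $0<\rho\le1$, with no condition on $D$. For all kernels,*
$$\|\Delta\|_4^2\le Cg_\lambda(g_\lambda+\sqrt\lambda).$$
*If $0<\alpha\le1/2$ and $L\ge C\alpha^{-4}$, then with probability at least $1-\alpha$,*
$$c\alpha\le\frac{\hat g_\lambda^2+\lambda}{g_\lambda^2+\lambda}\le\frac C\alpha .$$
*For an absolute constant $L$ and an explicit increasing function $\varphi$, the procedure $(\varphi(g_\lambda),\varphi(\hat g_\lambda))$ is Euclidean and has resolution at most $CD^{-1/2}$. This remains true if change is measured by the larger norm $\|W-W'\|_4$.*

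The distance $g_\lambda$ is estimated up to constant factors above the noise floor. The function $\varphi$ converts this into the additive accuracy required by Definition 2.1. See Appendix D for the proof.

## 4 Conclusion

Euclidean structure, estimability and optimal sensitivity are compatible for population targets at every density, and for conditional targets up to degree $\sqrt n$. Beyond that degree, the conditional resolution stops at $n^{-1/4}$. Optimal procedures transform the spectrum before taking second moments, and estimate distances before constructing coordinates.

The results have two limits of scope. First, a geometry here assigns a distance to two snapshots without reference to the others, as trace variation does. The lower bounds do not cover distances chosen after seeing the whole sequence, such as a single mode of [1] or a Bourgain embedding [14] of the $T$ time points. Likewise, the embedding row does not cover joint embeddings. Second, when both $n^{-1/2}\ll\rho\ll1$ and $d\ll n$, our conditional upper and lower bounds need not match. We have not optimized constants or evaluated the estimators numerically.

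## A Appendix Guide and Notation

Appendix B proves the lower bounds. Appendices C and D analyze the conditional and population geometries. Appendix E assembles Theorem 2.2.

The letters $c,C$ denote positive absolute constants that may change between occurrences. For a Hilbert-valued variable, $\operatorname{Var}U=\mathbb E\|U-\mathbb EU\|^2$. A node pair is written $e=\{i,j\}$, and $E_e$ is the matrix with ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. Graphs and fold indicators have zero diagonal.

We use the Efron–Stein and Gaussian Poincaré inequalities [16, Chapter 3]. We also use the following bound [15, Corollary 3.12 and Remark 3.13]. If $Z$ is symmetric with independent centered entries on and above the diagonal, $|Z_{ij}|\le b$ and $\max_i\sum_j\mathbb EZ_{ij}^2\le\sigma^2$, then
$$\mathbb P(\|Z\|\ge C\sigma+t)\le ne^{-ct^2/b^2}.$$
Since $D\ge\log n$, entries bounded by $6$ with variances at most $20\rho$ give
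$$\mathbb P(\|Z\|>C_0\sqrt D)\le n^{-20},\qquad \mathbb E\|Z\|^4\le CD^2.\tag{A.1}$$
Adding a diagonal matrix with entries in $[-\rho,\rho]$ changes only the constants, and we include this case in (A.1). We take $K\ge\max\{1,4C_0\}$.

## B Lower Bounds

We prove Theorem 2.3, with $A$ and $B$ conditionally independent throughout. We may assume $\eta<\infty$. In each case we find a large change with $g\le10\eta$.

### B.1 The detection limit

This is the usual second-moment argument, as in [3]. Let $\delta=(4D)^{-1/2}$, $P=\frac\rho2\mathbf 1\mathbf 1^\top$ and $Q_u=P+\frac{\rho\delta}2uu^\top$ for $u\in\{\pm1\}^n$. Put $\kappa=\rho\delta^2/(2-\rho)\le1/(4n)$. The likelihood ratio of the uniform mixture over $u$, relative to $P$, has second moment
$$\mathbb E_{u,u'}\prod_{i<j}(1+\kappa u_iu_ju_i'u_j')\le\mathbb Ee^{\kappa\langle u,u'\rangle^2/2}\le(1-\kappa n)^{-1/2}\le\sqrt{4/3}.$$
The total variation distance is therefore at most $1/5$.

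If $\gamma=\min_ug(P,Q_u)>10\eta$, the test $\hat g>\gamma/2$ has both error probabilities at most $1/25$, a contradiction. Hence $\varepsilon\ge\delta/2$. For the population target, the same two laws arise from $W=1/2$ and $W'=(1+\delta\, u\otimes u)/2$, where $u=\pm1$ on the two halves of $[0,1]$.

### B.2 Two lemmas

**Lemma B.1 (Rounding).** *Let $P\in\mathcal P_d$, and let $X$ be a graph with independent edges of probabilities $P_e/\rho$. If $\rho X\in\mathcal P_d$ almost surely, then $\mathbb Eg(P,\rho X)^2\le4\eta^2$.*

*Proof.* Draw $B$ from $\rho X$, and draw $A$ independently from $P$. Conditioning on $X$ gives $\mathbb E(\hat g-g(P,\rho X))^2\le\eta^2$. Unconditionally, $A$ and $B$ are independent draws from $P$, so $\mathbb E\hat g^2\le\eta^2$. Apply the triangle inequality in $L^2$. ∎

Next, designate $N$ nodes as rows and some other nodes as columns. Give each column $j$ a group $z_j\in\{1,\dots,k\}$. Let $\theta(x)=\frac12+\frac14\tanh x$. For $G\in\mathbb R^{N\times k}$, let $\Theta(G)$ be the symmetric matrix with entry $\theta(G_{iz_j})$ between row $i$ and column $j$, and zero elsewhere.

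**Lemma B.2 (A Poincaré inequality from Fisher information).** *Suppose each group has at most $m$ columns, and let $0<r\le1$. Let $X$ have independent edges with probabilities $r\Theta(G)$. For a Hilbert-valued map $\Psi$, put $F(G)=\mathbb E\Psi(X)$ and $v(G)=\operatorname{Var}\Psi(X)$. If $G$ is standard Gaussian and $G^{(l)}$ resamples its $l$th column, then*
$$\sum_{l=1}^k\mathbb E\|F(G)-F(G^{(l)})\|^2\le\tfrac23\,rm\,\mathbb Ev(G).\tag{B.1}$$
*Suppose also that $N\ge n/2$, every group has exactly $m$ columns, $rm\le k$, and $v\le v_0$ everywhere. Then there are $G,G'$ with*
$$\|F(G)-F(G')\|^2\le v_0,\qquad\|\Theta(G)-\Theta(G')\|\ge c\sqrt{nm}.\tag{B.2}$$

*Proof.* Write $p=r\theta(G_{il})$. The score for $G_{il}$ is
$$\zeta_{il}=\frac{r\theta'(G_{il})}{p(1-p)}\sum_{j:z_j=l}(X_{ij}-p).$$
For fixed $G$, the scores are centered and independent. Since $\theta'\le1/4$ and $p(1-p)\ge3r/16$, each has variance at most $rm/3$. Differentiating the finite sum that defines $F$ gives $\partial_{il}F=\mathbb E[(\Psi(X)-F)\zeta_{il}]$. Bessel's inequality yields
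$$\sum_{i,l}\|\partial_{il}F(G)\|^2\le\tfrac13rm\,v(G).$$
The Gaussian Poincaré inequality in column $l$ bounds the $l$th term of (B.1) by $2\sum_i\mathbb E\|\partial_{il}F\|^2$. This proves (B.1).

Under the further assumptions, some term of (B.1) is at most $\frac23v_0$. For that $l$, the first inequality in (B.2) holds with probability at least $1/3$. Moreover,
$$\|\Theta(G)-\Theta(G^{(l)})\|^2=m\sum_{i=1}^N\big(\theta(G_{il})-\theta(G^{(l)}_{il})\big)^2 .$$
By the law of large numbers, this exceeds $cmN$ with probability at least $3/4$. The two events intersect. ∎

### B.3 Conditional targets

Take $N=\lceil n/2\rceil$ in each case.

**Euclidean procedures.** Set $k=m=\lfloor\sqrt{d/2}\rfloor$, $r=1$ and $\Psi(X)=\Phi(\rho X)$. Every symmetric matrix supported between the rows and columns has rank at most $2km\le d$. Lemma B.1 gives, for every $G$,
$$\|\Phi(\rho\Theta(G))-F(G)\|^2+v(G)\le4\eta^2 .$$
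Apply (B.2) with $v_0=4\eta^2$. The triangle inequality gives $g(\rho\Theta(G),\rho\Theta(G'))\le6\eta$. Hence $\varepsilon\ge c\sqrt{m/n}\ge cd^{1/4}n^{-1/2}$.

**Embedding procedures.** Set $k=\lfloor\min\{d/2,\sqrt{D/2}\}\rfloor$, $m=\lfloor k/\rho\rfloor$ and $r=\rho$. Then $km\le n/2$, $rm\le k$, and $\rho\Theta(G)$ has rank at most $2k\le d$. Comparing two draws from the same matrix gives $2v(G)\le\eta^2$. For the pair in (B.2),
$$\mathbb E\hat g^2=\|F(G)-F(G')\|^2+v(G)+v(G')\le\tfrac32\eta^2 .$$
Thus $g\le3\eta$ for this pair, and $\varepsilon\ge c\sqrt{m/n}\ge c\sqrt{k/D}$.

**Linear procedures.** Take $m=\lfloor d/2\rfloor$ columns. Let $P$ equal $\rho/2$ between rows and columns, and zero elsewhere. In Lemma B.1, the nonzero block of $\rho X-P$ is $\rho/2$ times a matrix of independent signs. For independent uniform sign vectors $u,w$, the entries of $uw^\top$ have the same covariance as independent signs. Since $g^2$ is a quadratic form in the change, some perturbation with block $\frac\rho2uw^\top$ has $g\le2\eta$. Its operator norm is $\frac\rho2\sqrt{Nm}$, so $\varepsilon\ge c\sqrt{d/n}$.

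### B.4 Population targets

**Embedding procedures.** Let $k=\lceil\sqrt D\rceil$. Let each label encode a fair choice of row or column, a uniform group, and two standard Gaussian vectors in $\mathbb R^k$, all independent. Define $W$ as $\Theta$ was defined, using the first Gaussian vector. Define $W_l$ by taking coordinate $l$ from the second vector instead. Then $\|W-W_l\|=c/\sqrt k$.

Let $\mathcal E$ be the event that every group has at most $n/k$ columns. By Chernoff's bound, $\mathbb P(\mathcal E)\ge3/4$. Comparing $W$ with itself gives $2\mathbb Ev\le\eta^2$. Apply (B.1) conditionally on the roles and groups, with $r=\rho$ and $m=n/k$. For some $l$,
$$\mathbb E\big[\|F(G)-F(G^{(l)})\|^2\mathbf 1_{\mathcal E}\big]\le\frac{D\eta^2}{3k^2}\le\frac{\eta^2}3 .$$
For the pair $(W,W_l)$ this gives $\mathbb E[\hat g^2\mathbf 1_{\mathcal E}]\le\frac43\eta^2$. Therefore $g\,\mathbb P(\mathcal E)^{1/2}\le(1+\sqrt{4/3})\eta$, so $g\le3\eta$ and $\varepsilon\ge cD^{-1/4}$.

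**Linear procedures.** Divide $[0,1]$ into $2n^2$ equal cells, half rows and half columns. For a sign matrix $X$, let $W_X=(1+X_{ab})/2$ between row cell $a$ and column cell $b$, and $W_X=1/2$ elsewhere. Draw $X$ uniformly. With probability at least $3/4$, independently of $X$, the nodes occupy distinct cells. Given this event, the graph has the same law as under the constant kernel $1/2$. The proof of Lemma B.1, restricted to this event, gives $\frac34\mathbb Eg(1/2,W_X)^2\le4\eta^2$. As above, some $X=uw^\top$ then has $g\le3\eta$, while $\|W_X-1/2\|=1/4$. This completes the proof of Theorem 2.3. ∎

## C Recovery of the Conditional Geometries

### C.1 Perturbation of the thresholding map

Write $f'_S[Z]$ for the derivative of the matrix function $f$ at $S$ in direction $Z$. Let $\Pi_S$ be the spectral projection of $S$ onto $\{|x|>\tau\}$. Note that $|f'|\le C$ and $|f(x)-x|\le C\tau$.

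**Lemma C.1.** *Let $S,Z$ be symmetric $n\times n$ matrices.*

1. *$\|f(S+Z)-f(S)\|_F\le C(\|\Pi_SZ\|_F+\|\Pi_{S+Z}Z\|_F)$. Also $\|f'_S[Z]\|_F\le C\|\Pi_SZ\|_F$, and $f'_S[Z]$ has rank at most $2\operatorname{rank}\Pi_S$.*
2. *$\|f(S+Z)-f(S)-f'_S[Z]\|\le C\|Z\|^2/\tau$. The same holds with Frobenius norms on both sides.*
3. *For every matrix $U$ and all numbers $|a_e|\le4$,*
$$\sum_e\langle U,f(S+a_eE_e)-f(S)\rangle^2\le C(1+n/\tau^2)\|U\|_F^2 .$$

*Proof.* If $u,w$ are eigenvectors of $S+Z$ and $S$ with eigenvalues $x,y$, then
$$u^\top(f(S+Z)-f(S))w=\frac{f(x)-f(y)}{x-y}\,u^\top Zw,$$
where the quotient is read as $f'(x)$ when $x=y$. The quotient is bounded, and it vanishes if $|x|,|y|\le\tau$. The derivative obeys the same formula with both eigenvectors taken from $S$. This proves (1).

Write $\chi(x)=\int\hat\chi(\xi)e^{\mathrm i\xi x}d\xi$, where $\hat\chi$ decays rapidly. With $t=\xi/\tau$, two applications of Duhamel's formula give
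$$e^{\mathrm it(S+Z)}-e^{\mathrm itS}=\mathrm it\!\int_{\alpha+\gamma=1}\! e^{\mathrm it\alpha S}Ze^{\mathrm it\gamma S}
-t^2\!\int_{\alpha+\beta+\gamma=1}\! e^{\mathrm it\alpha S}Ze^{\mathrm it\beta(S+Z)}Ze^{\mathrm it\gamma S},$$
with integrals over simplices of mass $1$ and $1/2$. All exponentials are unitary. Integrating the second term against $\tau|\hat\chi(\xi)|$ proves (2).

For (3), put $Z=a_eE_e$ and $\tilde U=e^{\mathrm it\gamma S}U^\top e^{\mathrm it\alpha S}$. The matrix $\tilde U$ does not depend on $e$, and $\|\tilde U\|_F=\|U\|_F$. Paired with $U$, the two integrands are bounded by
$$4(|\tilde U_{ij}|+|\tilde U_{ji}|)\quad\text{and}\quad16(|\tilde U_{ij}|+|\tilde U_{ji}|+|\tilde U_{ii}|+|\tilde U_{jj}|).$$
Their $\ell^2$ norms over $e$ are at most $C\|U\|_F$ and $C\sqrt n\|U\|_F$. Integrate against $\tau|\hat\chi||t|$ and $\tau|\hat\chi|t^2$, respectively, using Minkowski's inequality. The linear part of $f$ contributes a further $C\|U\|_F$. ∎

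We record two consequences for $\tau\ge K\sqrt D$. First, suppose $Y_e=c_e+a_eX_e$ with constants $c_e$ and $|a_e|\le4$, where the $X_e$ are independent Bernoulli variables of mean at most $\rho$. The Efron–Stein inequality bounds $\operatorname{Var}\langle U,f(Y)\rangle$ by $\rho$ times the expected sum of squared changes caused by flipping one $X_e$. Part (3) gives
$$\|\operatorname{Cov}f(Y)\|\le C(\rho+D/\tau^2).\tag{C.1}$$

Second, every $P\in\mathcal P_d$ has $\|P\|_F\le D$. Hence at most
$$k=\min\{d,\lceil4D^2/\tau^2\rceil\}$$
of its eigenvalues exceed $\tau/2$ in modulus. By Weyl's inequality, $\|Y-P\|\le\tau/2$ implies $\operatorname{rank}\Pi_Y\le k$. For $Y=A$ or $Y=2\Omega_a\circ A$, part (1) and (A.1) give
$$\mathbb E\|f(Y)-f(P)\|_F^2\le CkD.\tag{C.2}$$
Here and below, the exceptional event in (A.1) contributes at most $Cn^2\cdot n^{-20}$, because $f$ is Lipschitz in Frobenius norm.

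### C.2 Cross-fitting

**Lemma C.2.** *Let $U_1,U_2$ be Hilbert-valued and conditionally independent given a $\sigma$-field $\mathcal G$, and let $u$ be $\mathcal G$-measurable. Suppose that for $a=1,2$,*
$$\mathbb E\|\mathbb E[U_a\mid\mathcal G]-u\|^2\le b^2,\qquad\|\operatorname{Cov}(U_a\mid\mathcal G)\|\le\kappa,\qquad\mathbb E\operatorname{Var}(U_a\mid\mathcal G)\le v .$$
*Then $\mathbb E(\langle U_1,U_2\rangle_+^{1/2}-\|u\|)^2\le C(b^2+\kappa+\sqrt{\kappa v})$.*

*Proof.* Write $U_a=u+\beta_a+N_a$, where $\beta_a$ is $\mathcal G$-measurable and $N_a$ is conditionally centered. Then $\langle U_1,U_2\rangle=\|u\|^2+\|u\|x+y$, where
$$x=\langle u/\|u\|,\beta_1+\beta_2+N_1+N_2\rangle,\qquad y=\langle\beta_1+N_1,\beta_2+N_2\rangle,$$
and $x=0$ if $u=0$. The absolute error is at most $|x|+|y|^{1/2}$. We have $\mathbb Ex^2\le4b^2+2\kappa$. Conditional independence gives $\mathbb E\langle N_1,N_2\rangle^2\le\kappa v$, so $\mathbb E|y|\le b^2+2b\sqrt\kappa+\sqrt{\kappa v}$. ∎

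### C.3 Proof of Theorem 3.1 and Corollary 3.2

**Step 1: The geometry.** The mean of $2\Omega_1\circ A$ equals $P$ off the diagonal, and $\|f(Y)-Y\|\le C\tau$ for every symmetric $Y$. This proves the first claim in (1). The second follows from Weyl's inequality for singular values. By (C.2), $\|\Phi_\tau(P)-f(P)\|_F\le C\sqrt{dD}$. Together with $\|f(P)-P\|_F\le C\tau\sqrt d$, this proves (2).

Outside the exceptional event of (A.1), we also have $\|f(2\Omega_1\circ A)-\Phi_\tau(P)\|\le C\tau$. This gives the simultaneous statement in Section 3.2.

**Step 2: The effect of the folds.** Let $X_e=\Omega_{a,e}A_e$, and let $\tilde X_e$ be its standardization, omitting pairs with $P_e=0$. The variables $\mathbb E[\tilde X_e\mid\Omega_a]$ are independent and centered, with variance
$$\frac{P_e^2/4}{(P_e/2)(1-P_e/2)}=\frac{P_e}{2-P_e}\le\rho .$$
Expand $f(2X)$ in the orthonormal products $\prod_{e\in\mathcal S}\tilde X_e$. Conditioning on the folds keeps these products orthogonal and multiplies their squared norms by at most $\rho^{|\mathcal S|}$. With (C.2), this yields
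$$\mathbb E\big\|\mathbb E[f(2X)\mid\Omega_a]-\Phi_\tau(P)\big\|_F^2\le\rho\operatorname{Var}f(2X)\le C\rho kD.$$

**Step 3: Combining the bounds.** Given the folds, $U_1$ and $U_2$ use disjoint node pairs and are independent. Since $\tau\le D$, we have $k\le5D^2/\tau^2$. By Step 2, (C.1) and (C.2), Lemma C.2 applies to $u=\Phi_\tau(P)-\Phi_\tau(Q)$ with
$$b^2=C\rho D^3/\tau^2,\qquad\kappa=C(\rho+D/\tau^2),\qquad v=CD^3/\tau^2 .$$
Here the contributions of $A$ and $B$ are added by the triangle inequality, so their dependence is immaterial. Multiplication by $\Pi$ preserves all three bounds.

Put $x=D^2/\tau^2\ge1$ and $y=\rho D^3/\tau^2$. Then $\kappa\le C$ and $\kappa v\le C(y+x^2)$. The mean squared error is therefore at most
$$C(x+y)=C(D^2+D^4/n)/\tau^2\le C\tau_*^4/\tau^2 .$$
This proves (3).

For the corollary, minimality of $\hat\psi$ gives $|d_{\hat\psi}-g_\tau|_T\le|d_\psi-g_\tau|_T+2|\hat g_\tau-g_\tau|_T$ for every $\psi$. Apply (3) with $\Pi=I$. Finally, any $T$ points of a Hilbert space embed isometrically in $\mathbb R^{T-1}$. ∎

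### C.4 Proof of Theorem 3.3

The geometry is an $L^2$ distance between matrix-valued functions of $M$, so it is Euclidean. Jensen's inequality and $|f(x)-x|\le C\tau$ give $g\ge\|P-Q\|-C\tau$.

**Step 1: The estimator for one split.** Assign pairs independently to folds $\Omega_0,\Omega_1,\Omega_2$ with probabilities $\frac12,\frac14,\frac14$. Put $M=\Omega_1+\Omega_2$ and $\sigma=\Omega_1-\Omega_2$. Take a best symmetric rank-$d$ approximation of $2\Omega_0\circ A$, and clip its entries to $[0,\rho]$ to obtain $\hat P$. The residual $R=P-\hat P$ satisfies
$$|R_e|\le\rho,\qquad\mathbb E\|R\|_F^2\le8d\,\mathbb E\|2\Omega_0\circ A-P\|^2\le CdD.\tag{C.3}$$
For $a=1,2$, define
$$Y_a=2M\circ\hat P+4\Omega_a\circ(A-\hat P).$$
Construct $Y_a'$ from $B$ with the same folds, and let $U_a=f(Y_a)-f(Y_a')$. These are conditionally independent given the $\sigma$-field $\mathcal G$ generated by the folds and the edges of $A,B$ in $\Omega_0$. We apply Lemma C.2 with $u=f(2M\circ P)-f(2M\circ Q)$.

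**Step 2: The conditional bias.** Let $S=2M\circ P$. Then
$$Z_a:=Y_a-S=\pm2\sigma\circ R+4\Omega_a\circ(A-P).$$
Let $\mathcal G_0$ be generated by $M$ and the edges in $\Omega_0$. Given $\mathcal G_0$, the matrices $S$ and $R$ are fixed, and $\sigma$ consists of independent signs on the support of $M$. Thus (A.1) applies conditionally to $Z_a$. It also applies to $S-P$.

Outside the exceptional events, $\Pi_S$ and $\Pi_{Y_a}$ have rank at most $d$. The Taylor remainder then has rank at most $4d$, and Lemma C.1 gives
$$\mathbb E\|f(Y_a)-f(S)-f'_S[Z_a]\|_F^2\le CdD^2/\tau^2,\qquad\mathbb E\|f(Y_a)-f(S)\|_F^2\le CdD .$$

The linear term has conditional mean $\mathbb E[f'_S[Z_a]\mid\mathcal G]=\pm2f'_S[\sigma\circ R]$. Since $\Pi_S\preceq S^2/\tau^2$, every diagonal entry of $\Pi_S$ is at most $4\rho D/\tau^2$. Lemma C.1(1) gives $\|f'_S[E_e]\|_F^2\le C\rho D/\tau^2$. Averaging over the signs and using (C.3),
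$$\mathbb E\|f'_S[\sigma\circ R]\|_F^2=\mathbb E\sum_eM_eR_e^2\|f'_S[E_e]\|_F^2\le C\rho dD^2/\tau^2 .$$

The same bounds hold for $B$. Together with (C.1), they allow $b^2=CdD^2/\tau^2$, $\kappa=C$ and $v=CdD$. As $\tau^4=K^4dD^2$, Lemma C.2 gives
$$\mathbb E\big(\langle U_1,U_2\rangle_+^{1/2}-\|u\|_F\big)^2\le C\tau^2 .$$

**Step 3: Averaging over splits.** Let $\hat g$ be the root mean square of this estimate over $n$ independent splits. Let $\bar g$ be the root mean square of the corresponding values $\|u\|_F$. The triangle inequality gives $\mathbb E(\hat g-\bar g)^2\le C\tau^2$. Since $\|u\|_F\le CD$ and $\mathbb E\|u\|_F^2=g^2$, for $g>0$ we have
$$\mathbb E(\bar g-g)^2\le\frac{\operatorname{Var}(\|u\|_F^2)}{ng^2}\le\frac{CD^2}n\le C\tau^2 .$$
If $g=0$, then $\bar g=0$. ∎

## D Recovery of the Population Geometry

We prove Theorem 3.4. We first compare $g=g_\lambda$ with two quadratic functionals, and then show that $\hat s$ and $\hat s'$ estimate them up to constant factors. Put $r(x)=|x|/\sqrt{x^2+\lambda}$ and
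$$s=\|r(S)\Delta\|_F^2,\qquad s'=\|r(S')\Delta\|_F^2,\qquad\Lambda=g^2+\lambda .$$

**Step 1: Comparison of the geometry.** Direct differentiation gives $r\le h'\le2r$. If $|x|\ge|y|$, at least a quarter of the segment from $x$ to $y$ has modulus at least $|x|/2$. Also $r(x/2)\ge r(x)/2$. Therefore
$$\tfrac18r(x)\le\frac{h(x)-h(y)}{x-y}\le2r(x).$$
Expanding in eigenbases of $S$ and $S'$, as in Lemma C.1, gives
$$c(s+s')\le g^2\le C(s+s').\tag{D.1}$$
Next, $|x-h(x)|\le\sqrt\lambda\,r(x)$. In one factor of $\operatorname{tr}\Delta^4$, substitute
$$\Delta=(h(S)-h(S'))+(S-h(S))-(S'-h(S')).$$
The Cauchy–Schwarz inequality gives
$$\|\Delta\|_4^4\le g\|\Delta\|_4^3+\sqrt\lambda(\sqrt s+\sqrt{s'})\|\Delta\|_4^2 .$$
Hence $\|\Delta\|_4^2\le Cg(g+\sqrt\lambda)\le C\Lambda$, which is the first claim.

**Step 2: The ridge matrix.** For $v\in V$ and $i\in I$, define elements of $L^2[0,1]$ by
$$w_v=\rho\sqrt m\,W(\omega_v,\cdot),\qquad x_i=\rho\sqrt m\,(W-W')(\omega_i,\cdot).$$
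Their squared norms are at most $D$. Let $R$ and $X$ be the operators from $L^2$ to $\mathbb R^m$ with these rows. The operators $C_V=R^*R$ and $C_I=X^*X$ are independent, with means $S^2$ and $\Delta^2$. Given the labels in $I\cup V$, the columns $(b_j,y_j)$ are i.i.d. Writing $\Gamma=RR^*$, they satisfy
$$m\,\mathbb Eby^\top=XR^*,\qquad m\,\mathbb Eyy^\top\preceq\Gamma+D .$$

We claim that, given these labels, $\tilde H=(\Gamma+\lambda)^{1/2}H(\Gamma+\lambda)^{1/2}$ satisfies
$$\mathbb E\tilde H\preceq21,\qquad\mathbb E\tilde H^2\preceq441.\tag{D.2}$$
We adapt the exchangeability argument of [11]. Add an independent column $y$, and let $H_+=(H^{-1}+yy^\top)^{-1}$. Exchangeability and the Sherman–Morrison formula give
$$\mathbb EH\succeq\mathbb EH_+\succeq m\,\mathbb E[H_+yy^\top H_+]\succeq\tfrac m4\,\mathbb E\big[Hyy^\top H\,\mathbf 1_{\{\|y\|^2\le\lambda\}}\big].$$
Given the label of the new column, let $p$ be its mean. The event $\|y\|^2\le\lambda$ then has probability at least $1/2$, by Markov's inequality. Since $(z^\top y)^2\ge\frac12(z^\top p)^2-(z^\top(y-p))^2$ for every $z$, and $m\,\mathbb Epp^\top=\Gamma$,
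$$m\,\mathbb E\big[yy^\top\mathbf 1_{\{\|y\|^2\le\lambda\}}\big]\succeq\tfrac14\Gamma-D.$$
Using $D\le\lambda$ and $\lambda H^2\preceq H$, we obtain $\mathbb E[H(\Gamma+\lambda)H]\preceq21\,\mathbb EH$. Thus $(\mathbb E\tilde H)^2\preceq\mathbb E\tilde H^2\preceq21\,\mathbb E\tilde H$, which proves (D.2).

**Step 3: The conditional mean.** Let $\mathcal G$ be generated by $H$ and the labels in $I\cup V$. Put $U_a=\sum_{j\in J_a}b_jy_j^\top H^{1/2}$. Given $\mathcal G$, these two matrices are i.i.d., and $\hat s=\langle U_1,U_2\rangle$. Hence
$$\mu:=\mathbb E[\hat s\mid\mathcal G]=\|XR^*H^{1/2}\|_F^2 .$$
By (D.2) and operator concavity of $x\mapsto x/(x+\lambda)$,
$$\mathbb E\mu\le21\,\mathbb E\operatorname{tr}\big(C_IC_V(C_V+\lambda)^{-1}\big)\le21s.\tag{D.3}$$

For a lower bound, put $G=(S^2+\lambda)^{-1}$ and $Z=XGR^*$. The Cauchy–Schwarz inequality gives $\nu^2\le\mu\vartheta$, where
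$$\nu=\langle XR^*,Z\rangle=\sum_{i,v}\langle x_i,Gw_v\rangle\langle w_v,x_i\rangle,\qquad\vartheta=\operatorname{tr}(ZH^{-1}Z^\top).$$
We have $\mathbb E\nu=\operatorname{tr}(\Delta^2GS^2)=s$. Given the labels in $I\cup V$, the mean of $H^{-1}$ is at most $\Gamma+2\lambda$. Also $\mathbb EC_V^2\preceq S^4+DS^2$. Therefore
$$\mathbb E\vartheta\le\operatorname{tr}\big(\Delta^2G(S^4+3\lambda S^2)G\big)\le3s.\tag{D.4}$$

The Hoeffding decomposition of the double sum $\nu$ gives
$$\operatorname{Var}\nu\le m\,\mathbb E\langle x,GS^2x\rangle^2+m\,\mathbb E\langle\Delta w,\Delta Gw\rangle^2+m^2\,\mathbb E\big[\langle x,Gw\rangle^2\langle w,x\rangle^2\big].$$
We have $0\le\langle x,GS^2x\rangle\le D$ and $\operatorname{tr}(\Delta^2GS^2G)\le s/\lambda$. The three terms are thus at most $Ds$, $D\|\Delta\|^2s/\lambda$ and $D^2s/\lambda$. By Step 1,
$$\mathbb E|\nu-s|\le C\Lambda/\sqrt L.\tag{D.5}$$

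**Step 4: The fluctuation.** Let $\Sigma=\operatorname{Cov}(U_1\mid\mathcal G)$. It is dominated by $m$ times the second-moment operator of one summand. For two distinct columns with labels $\omega,\omega'$, it follows that
$$\mathbb E\|\Sigma\|_F^2\le m^2\,\mathbb E\big[(b^\top b')^2(y^\top Hy')^2\big].$$
Given only $\omega,\omega'$, the two factors are independent, because the first uses $I$ and the second uses $V\cup J_0$.

The variable $b^\top b'$ is then a sum of $m$ i.i.d. terms, each with second moment at most $4\rho^2$. Its conditional second moment is at most $q^2+4m\rho^2$, where $q$ is its conditional mean. The function $mq$ is the kernel of $\Delta^2$, so $m^2\mathbb Eq^2=\|\Delta\|_4^4$. For the other factor, $H\preceq1/\lambda$ and (D.2) give
$$\mathbb E[(y^\top Hy')^2\mid\omega,\omega']\le D^2/\lambda^2=L^{-2},\qquad m^2\,\mathbb E(y^\top Hy')^2\le\mathbb E\operatorname{tr}\tilde H^2\le441m .$$
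Use the first bound against $q^2$ and the second against $4m\rho^2$. This yields
$$\mathbb E\|\Sigma\|_F^2\le L^{-2}\|\Delta\|_4^4+CD^2\le C\Lambda^2/L^2 .$$
Since $\operatorname{Var}(\hat s\mid\mathcal G)\le2\mu\|\Sigma\|_F+\|\Sigma\|_F^2$, the Cauchy–Schwarz inequality and (D.3) give
$$\mathbb E|\hat s-\mu|\le C\Lambda/\sqrt L.\tag{D.6}$$

**Step 5: Combining the bounds.** Apply Markov's inequality to (D.3)–(D.6). With probability at least $1-\alpha/2$,
$$\mu,\vartheta\le Cs/\alpha,\qquad|\nu-s|+|\hat s-\mu|\le\beta\Lambda,\qquad\text{where }\beta=\frac C{\alpha\sqrt L}.$$
If $s>0$, then $\mu\ge c\alpha\nu^2/s\ge c\alpha(2\nu-s)$. Consequently
$$c\alpha s-3\beta\Lambda\le\hat s\le Cs/\alpha+\beta\Lambda,$$
which also holds if $s=0$. Add the corresponding bounds for $\hat s'$, add $\lambda$, and use (D.1). For $L\ge C\alpha^{-4}$, the terms containing $\beta$ are absorbed. This proves the ratio bound.

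**Step 6: Additive accuracy.** For an integer $J$, define $\varphi\ge0$ by
$$\varphi(x)^2=\sum_{j=1}^J\big(1-e^{-x^2/(4^j\lambda)}\big).$$
Gaussian kernels are positive definite on Hilbert space [13], so $\varphi(g)$ is Euclidean. Summing the geometric tails shows that
$$\big|\varphi(x)^2-\min\{J,\log_4(1+x^2/\lambda)\}\big|\le C,$$
uniformly in $J$ and $x$. On the event of Step 5,
$$(\varphi(\hat g_\lambda)-\varphi(g))^2\le|\varphi(\hat g_\lambda)^2-\varphi(g)^2|\le C\log(1/\alpha).$$
Off that event, the squared error is at most $J$. Hence $\eta^2\le C\log(1/\alpha)+\alpha J$.

Take $\alpha=1/400$, and then an absolute constant $J$ large enough that $100\eta^2\le J/2$. If $g^2\ge4^J\lambda$, every summand of $\varphi(g)^2$ exceeds $1/2$. Thus $\varphi(g)\le10\eta$ forces $g^2<4^J\lambda$. Step 1 then gives $\|\Delta\|_4\le C\sqrt D$, that is, $\|W-W'\|_4\le CD^{-1/2}$. ∎

## E Proof of Theorem 2.2

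Theorem 2.3 supplies every lower bound. We verify the upper bounds row by row.

**Unrestricted.** For the conditional target, take $g=\|P-Q\|$ and $\hat g=\|A-B\|$, and use (A.1). For the population target, use Theorem 3.4.

**Euclidean.** The three entries follow from Theorem 3.4, Theorem 3.1 with $\tau=K\tau_*$, and Theorem 3.3. Note that $K\tau_*\le D$ for large $n$.

**Linear.** The bound $\varepsilon\le1$ is automatic. For rank $d$, take $g=\|P-Q\|_F$ and substitute best rank-$d$ approximations of $A$ and $B$. As in (C.3), $\eta\le C\sqrt{dD}$. Since $g\ge\|P-Q\|$, we get $\varepsilon\le C\sqrt{d/D}$.

**Embedding, conditional target.** Take $\Psi=f$ and $g=\|f(P)-f(Q)\|_F\ge\|P-Q\|-C\tau$. By (C.2), $\varepsilon\le C(\tau+\sqrt{kD})/D$. The choices $\tau=K\sqrt D$ and $\tau=KD^{3/4}$ give $C\sqrt{d/D}$ and $CD^{-1/4}$.

**Embedding, population target.** Keep $\Psi=f$ and $\tau=KD^{3/4}$. Let $P,Q$ be the sampled probability matrices with zero diagonal. Put $\gamma=\|f(P)-f(Q)\|_F$ and $g=(\mathbb E\gamma^2)^{1/2}$. By (C.2), $\mathbb E(\hat g-\gamma)^2\le C\tau^2$. Since $\mathbb E(\gamma-g)^2\le2\operatorname{Var}\gamma$, we obtain $\eta\le C\tau$ once we bound this variance.

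Resampling $\omega_i$ changes $P$ by a matrix $Z_i$ supported on row and column $i$, with $\|Z_i\|_F^2\le2\rho D$. For symmetric $U$ with $\|U\|_F=1$, Lemma C.1 and self-adjointness of $f'_P$ give
$$\sum_i\langle U,f(P+Z_i)-f(P)\rangle^2\le2\sum_i\langle f'_P[U],Z_i\rangle^2+\frac{Cn(\rho D)^2}{\tau^2}\le C\rho D+\frac{C\rho D^3}{\tau^2}\le C\tau^2 .$$
The same holds for $Q$. If $\gamma>0$, take $U=(f(P)-f(Q))/\gamma$. The resampled values $\gamma_i$ then satisfy $\sum_i(\gamma-\gamma_i)_+^2\le C\tau^2$, which is trivial if $\gamma=0$. The Efron–Stein inequality gives $\operatorname{Var}\gamma\le C\tau^2$.

Finally, let $a=\|W-W'\|$. We may assume $a\ge n^{-1/2}$. Take a unit eigenfunction $\phi$ of $W-W'$ with eigenvalue $\pm a$. Then $|\phi|\le1/a$, so $x=(\phi(\omega_i))_i$ has $\mathbb E\|x\|^4\le n^2+n/a^2\le2n^2$. Therefore
$$n(n-1)\rho a=|\mathbb E\,x^\top(P-Q)x|\le\sqrt2\,n\,(\mathbb E\|P-Q\|^2)^{1/2}\le\sqrt2\,n\,(g+C\tau).$$
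Thus $g\le10\eta$ implies $a\le CD^{-1/4}$. ∎
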